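# PSPACE-COMPLETENESS OF THE LOG-EXPONENTIAL REGULARIZATION PATH FOR MATHEMATICAL PROGRAMS WITH VERTICAL COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which point the log-exponential regularization method selects for a mathematical program with vertical complementarity constraints (MPVCC), and at what cost. We consider rational affine data whose regularized solutions form a smooth path without turning points or bifurcations, with a condition bound given in binary. We prove that determining the limit of this path is PSPACE-complete. This holds even when the MPVCC has only three feasible points, all known explicitly and all satisfying MPVCC-LICQ. On the same instances the inexact method reaches the same limit from every starting point and needs exponentially many steps. This lower bound allows geometric and superlinear updates of the parameter $t$, starting from any value that is not exponentially small. It holds for tolerances $\varepsilon\le\beta t$, where $\beta<\ln l$ is fixed and $l$ is the number of functions in a constraint, and for steps that keep the residual under control, such as damped Newton steps of any length. The hardness of the limit extends to Stackelberg problems with a unique follower response and to the Scholtes relaxation.

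*2020 Mathematics Subject Classification.* Primary: 90C33, 90C60; Secondary: 65H20, 68Q17.

*Key words and phrases.* Vertical complementarity constraints, log-exponential regularization, inexact KKT points, path following, PSPACE-completeness.

## 1. Introduction

This paper is concerned with the mathematical program with vertical complementarity constraints (MPVCC)

$$
\min f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad \min\{F_{i1}(z),\dots,F_{il}(z)\}=0,\quad i=1,\dots,m. \tag{1}
$$

The problem was studied by Scheel and Scholtes [17]. It covers Stackelberg games and min-max-min problems, and for $l=2$ it is a program with ordinary complementarity constraints.

A regularization method replaces (1) by smooth programs $NLP(t)$ and lets $t\downarrow0$, starting each subproblem from the solution of the previous one. Zhang, Lin and Zhang [23] used the log-exponential function for this purpose. Kanzow and Schwartz [8] examined the effect of solving regularized problems inexactly. Pang, Xu and Lv [14] then proved that limits of inexact KKT points of the log-exponential regularization are C-stationary under MPVCC-MFCQ. They also stressed the need for an effective way to update $t$ and the tolerance.

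Much is known about the last phase of such methods. Near a suitably nondegenerate stationary point, the regularized solutions form a locally unique path [4, 9, 18]. Recently, Wang, Themelis and Patrinos [21] obtained iteration bounds for finding an approximate stationary point of (1), or of its feasibility problem, by a smoothed augmented Lagrangian method. These results do not say which solution a regularization selects. Nor do they say whether a good updating rule reaches that solution in polynomially many steps. One may hope for this at least when the path is regular for all $t>0$, since there is then no bifurcation or turning point to deal with.

The main purpose of this paper is to show that this hope fails. We construct programs with affine data that have the following properties.

- The original problem is trivial. It has three feasible points, they can be listed in polynomial time, and MPVCC-LICQ holds at each.
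- The regularization path starts from the only feasible point of $NLP(1)$, and it is analytic and regular for all $t>0$.
- It is PSPACE-complete to decide whether the path ends at the best or at the worst feasible point.
- The inexact method has the same limit and needs exponentially many steps. This holds for all parameter updates, tolerances and inner solvers allowed in Theorem 3.1(iii), including geometric updates with damped Newton steps.

For affine data, deciding whether the optimal value of (1) is at most a given number is in NP: one guesses the active functions and solves a linear program. Hence even an oracle for global optimization cannot predict the limit of the regularization in polynomial time, unless $\mathrm{P}^{\mathrm{NP}}=\mathrm{PSPACE}$. These are worst-case statements, and the instances are exponentially ill-conditioned. Theorem 4.1 shows that a regular, well-conditioned path can be followed quickly.

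The closest earlier result is due to Goldberg, Papadimitriou and Savani [7]. They proved that the solutions selected by fixed point homotopies and by the Lemke–Howson method are PSPACE-complete to find. There the homotopy parameter may move up and down along the path. Here it decreases monotonically, the Jacobian is never singular, and the homotopy is just the smoothing of a trivial problem. The simplex method is also known to solve PSPACE-complete problems [6], and exponentially long paths are known for complementary pivoting [12] and for the Lasso [11].

Our proof combines several known devices. It uses reversible computation [3, 10] and produces oscillations by repeated folding, as in [20]. It erases a register by means of the inverse circuit, as in adiabatic circuit design [22]. It counts the segments of a polygon confined near a curve, as in [1]. The new point is that the smoothing error itself can serve as the clock of such a circuit, and that the resulting path is regular and traps inexact iterates.

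Section 2 contains the definitions. Section 3 gives the construction and the main theorem. Section 4 presents a path-following strategy and deduces PSPACE-completeness. Section 5 treats further examples, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the infinity norm or its induced matrix norm, and $\|\cdot\|_2$ is the Euclidean norm. We write $[a]_+=\max\{a,0\}$ and $\lambda=\ln l$, where $l\ge2$ is fixed.

## 2. Preliminaries

For our lower bounds it is enough to consider the special case

$$
\min f(z)\quad\text{s.t.}\quad \min\{F_{i1}(z),\dots,F_{il}(z)\}=0,\quad i=0,\dots,n-1, \tag{2}
$$

where $z\in\mathbb R^n$ and all functions are affine. Put

$$
\phi_i(z;t)=-t\ln\sum_{j=1}^l\exp(-F_{ij}(z)/t)\quad(t>0),\qquad \phi_i(z;0)=\min_jF_{ij}(z).
$$

Let $\Phi=(\phi_0,\dots,\phi_{n-1})$, and let $\Phi'$ be its Jacobian in $z$. The regularized problem $NLP(t)$ minimizes $f(z)$ subject to $\Phi(z;t)=0$. Each $\phi_i(\cdot;t)$ is concave, and

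$$
0\le\phi_i(z;0)-\phi_i(z;t)\le\lambda t. \tag{3}
$$

The same smoothing is used for vertical linear complementarity problems in [15, 16].

**Definition 2.1** ([8, 14]). A point $z$ is an $\varepsilon$-KKT point of $NLP(t)$ if $\|\Phi(z;t)\|\le\varepsilon$ and $\|\nabla f(z)-\Phi'(z;t)^T\mu\|\le\varepsilon$ for some $\mu\in\mathbb R^n$.

The second condition holds automatically when $\Phi'(z;t)$ is invertible. The next definition is the basic strategy of [14, Algorithm 1], with the inner steps made explicit.

**Definition 2.2.** A *run* consists of parameters $t_k\searrow0$ and $\varepsilon_k$-KKT points $z^k$ of $NLP(t_k)$, $k\ge0$. The point $z^0$ may be obtained in any way. In stage $k\ge1$, the point $z^k$ is reached from $z^{k-1}$ by finitely many steps. A step $z\to z^+$ in stage $k$ is *admissible* if

$$
\|\Phi(\cdot\,;t_k)\|\le2^n\lambda t_{k-1}\quad\text{on the segment }[z,z^+].
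$$

No bound is imposed on the length of a step, and the residual may grow considerably during a stage.

**Lemma 2.3.** *Let $\varepsilon_{k-1}\le\lambda t_{k-1}$. Suppose that every step of stage $k$ satisfies*

$$
\max\big\{\|\Phi(z^+;t_k)\|_2,\ \|\Phi(z;t_k)+\Phi'(z;t_k)(z^+-z)\|_2\big\}\le\|\Phi(z;t_k)\|_2. \tag{4}
$$

*Then these steps are admissible.*

**Proof.** By (3), $\|\Phi(z^{k-1};t_k)\|\le2\lambda t_{k-1}$. Hence all norms in (4) are at most $2\sqrt n\,\lambda t_{k-1}\le2^n\lambda t_{k-1}$. On the segment, the concave function $\phi_i(\cdot;t_k)$ lies above the smaller of its endpoint values and below its linearization at $z$. Both bounds have absolute value at most $2^n\lambda t_{k-1}$. $\square$

Condition (4) holds for damped Newton, Levenberg–Marquardt and Gauss–Newton trust region steps, provided a step is accepted only when the residual does not increase.

We shall reduce from the following problem.

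**ITERATE.** The input consists of Boolean circuits $S,P:\{0,1\}^w\to\{0,1\}^w$ and an integer $N\ge2$ in unary. Put $T=2^N$, $x_0=0$ and $x_r=S(x_{r-1})$. It is promised that $P(x_r)=x_{r-1}$ for $1\le r\le T$. The answer $\alpha$ is the first bit of $x_T$.

**Lemma 2.4.** *ITERATE is PSPACE-hard.*

**Proof.** Every language in PSPACE is decided in polynomial space by a reversible Turing machine, that is, a deterministic machine in which every configuration has at most one predecessor [3, 10]. For a given input, choose $N$ of polynomial size so that the machine halts within $2^N$ steps. Append to the configuration a counter with $N+1$ bits, initially zero.

Let $S$ perform one machine step if the machine has not halted, and increase the counter otherwise. Let $P$ decrease the counter if it is positive, and undo one machine step otherwise. Encode the states so that the initial state is $0$ and the first bit indicates acceptance. $\square$

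## 3. The complexity of the inexact log-exponential regularization method

In this section we prove the following result.

**Theorem 3.1.** *Fix $l\ge2$ and $\beta\in(0,\ln l)$. From an instance $(S,P,N)$ of ITERATE with answer $\alpha$, one can compute in polynomial time a program (2) with rational data, and a number $\kappa$, such that the following statements hold.*

*(i) There are exactly three feasible points $z^{(0)},z^{(1/2)},z^{(1)}$, and $f(z^{(a)})=-a$. They can be computed in polynomial time. At each of them exactly one function is active in each constraint, and the active gradients are linearly independent (MPVCC-LICQ).*

*(ii) There is an analytic path $z(t)$, $t>0$, with*

$$
\Phi(z(t);t)=0,\qquad\|\Phi'(z(t);t)^{-1}\|\le\kappa,\qquad\lim_{t\downarrow0}z(t)=z^{(\alpha)}.
$$

*For $t\ge2^{-N}$, the point $z(t)$ is the only feasible point of $NLP(t)$.*

*(iii) Consider any run with admissible steps such that*

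$$
t_0\ge2^{-N},\qquad t_{k+1}\ge\min\{t_k,1/2\}^N,\qquad\varepsilon_k\le\beta t_k. \tag{5}
$$

*Then $z^k\to z^{(\alpha)}$, and no $z^k$ lies within distance $1/2$ of the feasible set before $2^N$ steps have been made.*

Condition (5) allows every geometric update with ratio at least $2^{1-N}$, as well as superlinear updates of order up to $N$. For fixed circuits $S,P$, the construction has $n=O(N)$ variables, so the lower bound is $2^{\Omega(n)}$.

We first describe the program. Write $z=(z_0,y)$ with $y=(z_1,\dots,z_{n-1})$, and put

$$
\xi=Kz_0-4T-\tfrac14,
$$

where the large number $K$ will be fixed in (11). We call the components of $y$ *nodes*. They obey equations

$$
z_i=[a_i]_+,\qquad(a_1,\dots,a_{n-1})=Wy+\xi v+c. \tag{6}
$$

We call $a_i$ the *argument* of node $i$.

The system (6) is assembled from two elements. For an affine expression $b$, two nodes give $|b|=[b]_++[-b]_+$. Two nodes in series give a *gate*

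$$
\operatorname{sat}(b)=[1-[1-b]_+]_+=\min\{1,\max\{0,b\}\}.
$$

The outer node is the output of the gate, and the inner node is used nowhere else. The gate is *saturated* if $b\le-1$ or $b\ge2$. In that case one of its two nodes has argument at most $-1$. Define

$$
\mathrm{NOT}(u)=\operatorname{sat}(2-3u),\qquad u\wedge u'=\operatorname{sat}(3u+3u'-4).
$$

On Boolean inputs these gates are saturated and have their usual values. We build the circuits $S$ and $P$ from them. Note also that $0\wedge u$ is saturated and equals $0$ for every $u\in[0,1]$.

*The clock.* Put $\theta=4T-|\xi|$. For $e\in\{0,1\}$ let

$$
C_e=\{4r:1\le r\le T,\ r\equiv e\ (\mathrm{mod}\ 2)\},\qquad d_e(s)=\operatorname{dist}(s,C_e).
$$

The points of $C_e$ are $c_e\pm2^N\pm2^{N-1}\pm\dots\pm4$, where $c_e=2T+4-4e$. Therefore

$$
d_e(s)=\Big|\cdots\big|\,|s-c_e|-2^N\big|\cdots-4\Big|,
$$

where $2^N,2^{N-1},\dots,4$ are subtracted in turn. This takes $2N$ nodes. We introduce the control signals

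$$
\begin{aligned}
&\mathrm{write}_e=\operatorname{sat}\big(\tfrac32-d_e(\theta+\tfrac52)\big),\qquad \mathrm{hold}_e=\operatorname{sat}\big(3-d_e(\theta)\big),\qquad \mathrm{erase}_e=\operatorname{sat}\big(\tfrac32-d_e(\theta-\tfrac52)\big),\\
&\mathrm{read}=\operatorname{sat}(2-|\xi|),\qquad\mathrm{keep}=\operatorname{sat}(-\xi),\qquad q=[\xi-4T]_+ .
\end{aligned}
$$

*The memory.* Put $\mathrm{OR}(u_1,u_2,\dots)=\operatorname{sat}(3\sum_ju_j-1-q)$. There are two registers $R^0,R^1\in\mathbb R^w$ and one output variable $o$. They are the outputs of the gates

$$
R^e_j=\mathrm{OR}\big(\mathrm{write}_e\wedge S_j(R^{1-e}),\ \ \mathrm{hold}_e\wedge R^e_j,\ \ \mathrm{erase}_e\wedge P_j(R^{1-e})\big), \tag{7}
$$

$$
o=\mathrm{OR}\big(\mathrm{read}\wedge R^0_1,\ \ \mathrm{keep}\wedge o\big). \tag{8}
$$

We call $R^e_j$ and $o$ the *storage nodes*.

This completes (6). We have $n\ge N$, $\|W\|\le10$ and $\|v\|\le1$, and $W,v,c$ do not depend on $K$.

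Draw an arc $j\to i$ whenever $W_{ij}\ne0$. A set of nodes is a *cut* if it meets every directed cycle. Each simple cycle is of one of three kinds: the loop through $\mathrm{keep}\wedge o$, a loop through some $\mathrm{hold}_e\wedge R^e_j$, or a cycle through both registers. In particular, the storage nodes form a cut. Their values and $\xi$ thus determine all other nodes.

*The program.* Let $\eta>0$ and $a_0=-(l-1)\eta$. Define

$$
f(z)=-o,\qquad F_{i1}=z_i-a_i,\qquad F_{ij}=z_i+(j-2)\eta\quad(2\le j\le l). \tag{9}
$$

Then $\phi_i(z;t)=z_i-p_t(a_i)$, where $p_0(a)=[a]_+$ and

$$
p_t(a)=t\ln\Big(e^{a/t}+\sum_{j=0}^{l-2}e^{-j\eta/t}\Big)\qquad(t>0).
$$

We shall use only that $p_t(a)$ is convex in $a$, analytic in $(a,t)$ for $t>0$, and satisfies

$$
[a]_+\le p_t(a)\le[a]_++\lambda t,\qquad p_t(a_0)\ge\lambda t-(l-1)\eta. \tag{10}
$$

Finally, fix a rational $\omega\in(0,\lambda-\beta]$ and set

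$$
\begin{gathered}
\Lambda=2\cdot10^n,\qquad\delta=\frac1{40\Lambda},\qquad\bar t=\frac{\delta}{2^{n+1}l},\qquad\underline t=\bar t^{\,N},\\
\eta=\frac{\omega\underline t}{2l},\qquad K=\frac2\omega\Big(\frac{8T+9}{\underline t}+50\Lambda l\Big),\qquad\kappa=\Lambda(1+K).
\end{gathered} \tag{11}
$$

All these numbers have polynomially many bits, and $\underline t<\bar t<2^{-N}$.

The idea is as follows. The constraint with index $0$ gives $z_0=p_t(a_0)$, so $\xi$ falls from a large value to $-4T-\frac14$ as $t\downarrow0$. While $\xi$ falls to $0$, the registers compute $x_1,\dots,x_T$. The answer is then copied into $o$, and the computation is undone. The first lemma makes this precise.

**Lemma 3.2.** *System (6) has a solution $\bar y(\xi)$ that depends continuously on $\xi\in\mathbb R$ and has $o=\alpha$ for $\xi\le1$. For each $\xi$, the nodes with argument at most $-1$ at $\bar y(\xi)$ form a cut.*

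**Proof.** Let $G(s)=\operatorname{sat}(9s-4)$. When $q=0$, we have $\mathrm{OR}(s\wedge1)=G(s)$ for $s\in[0,1]$. Prescribe the storage nodes by

$$
R^e=G(4-d_e(\theta))\,x_r,\qquad o=G(2-\xi)\,\alpha,
$$

where $4r$ is a point of $C_e$ nearest to $\theta$. If there are two nearest points, then $d_e(\theta)=4$ and $R^e=0$. So these values are well defined and continuous. Evaluate the other nodes from them. We must verify (7) and (8).

Suppose first that $d_e(\theta)\ge4$. Since $d_e$ is 1-Lipschitz, all three controls of register $e$ vanish. The gates (7) are saturated with value $0$, as required.

Now let $s=\theta-4r$ satisfy $|s|<4$. Then $\theta>0$, so $q=0$. The controls behave as follows.

| control | positive for $s$ in | equal to $1$ for $s$ in |
|---|---|---|
| $\mathrm{write}_e$ | $(-4,-1)$ | $[-3,-2]$ |
| $\mathrm{hold}_e$ | $(-3,3)$ | $[-2,2]$ |
| $\mathrm{erase}_e$ | $(1,4)$ | $[2,3]$ |

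If $\mathrm{write}_e>0$, then $0<\theta-4(r-1)<3$, and so $R^{1-e}=x_{r-1}$. For $r=1$ this holds because $d_0(\theta)>5$ and $x_0=0$. If $\mathrm{hold}_e>0$, then $R^e=x_r$. If $\mathrm{erase}_e>0$, then $r<T$ because $\theta\le4T$. Moreover $|\theta-4(r+1)|<3$, so $R^{1-e}=x_{r+1}$.

Since $S(x_{r-1})=x_r$, and $P(x_{r+1})=x_r$ for $r<T$, every positive control in (7) is paired with the $j$-th bit of $x_r$. If this bit is $0$, the gate (7) is saturated with value $0$. If the bit is $1$ and $|s|\le3$, then one control equals $1$, and the gate is saturated with value $1$. If the bit is $1$ and $3<|s|<4$, then the only positive control equals $4-|s|$, and the gate has value $G(4-|s|)$. This proves (7).

We have also shown that the gates of register $e$ are saturated unless $3<d_e(\theta)<4$. In that case $\mathrm{hold}_e=0$, so the gates $\mathrm{hold}_e\wedge R^e_j$ are saturated. Also $d_{1-e}(\theta)<3$ or $d_{1-e}(\theta)>5$, so the other register is saturated. Thus every cycle through a register passes through a saturated gate.

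It remains to check (8). If $\mathrm{read}>0$, then $|\xi|<2$ and $R^0=x_T$, whose first bit is $\alpha$. For $\xi\ge1$, the gate $\mathrm{keep}\wedge o$ is saturated with value $0$, and (8) gives $G(2-\xi)\alpha$. For $\xi\le1$, one of $\mathrm{read}$ and $\mathrm{keep}$ equals $1$, and the gate (8) is saturated with value $\alpha$. In both cases the loop through $o$ contains a saturated gate. $\square$

The next lemma turns such cuts into estimates.

**Lemma 3.3.** *Let $t\ge0$, $z=(z_0,y)$ and $z'=(z_0,y')$. Suppose that the nodes whose arguments are at most $-10\Lambda\lambda t$ at both points form a cut. Then*

$$
\|y-y'\|\le\Lambda\|\Phi(z;t)-\Phi(z';t)\|.
$$

*If $t>0$, then also $\|\Phi'(z;t)^{-1}\|\le\kappa$.*

**Proof.** By convexity and (10), all slopes of $p_t$ lie in $[0,1]$. For $a<0$ we have

$$
p_t'(a)\le\frac{p_t(0)-p_t(a)}{|a|}\le\frac{\lambda t}{|a|}.
$$

Hence

$$
\Phi(z;t)-\Phi(z';t)=\big(0,\,(I-DW)(y-y')\big),
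$$

where $D$ is diagonal with entries in $[0,1]$, and its entries on the cut are at most $1/(10\Lambda)$.

Write $D=D_1+D_2$, where $D_2$ is the part on the cut. The graph of $D_1W$ has no cycle, so $D_1W$ is nilpotent and

$$
\|(I-D_1W)^{-1}\|\le\sum_{j<n}10^j\le\Lambda/2.
$$

Since $\|D_2W\|\le1/\Lambda$, a Neumann series gives $\|(I-DW)^{-1}\|\le\Lambda$. This proves the first claim. The second follows by taking $D=\operatorname{diag}(p_t'(a_i))$ in

$$
\Phi'(z;t)=\begin{pmatrix}1&0\\-KDv&I-DW\end{pmatrix}.\qquad\square
$$

Consider the open tube

$$
U=\{z:\|y-\bar y(\xi)\|<1/20\}.
$$

On its closure, the nodes of the cut in Lemma 3.2 have arguments at most $-1/2$. Since $10\Lambda\lambda\bar t\le1/2$, Lemma 3.3 applies for $0\le t\le\bar t$ to any two points of $\overline U$ with the same $z_0$. Taking $t=0$ and $y'=\bar y(\xi)$, we obtain

$$
\|y-\bar y(\xi)\|\le\Lambda\|\Phi(z;0)\|\qquad\text{for }z\in\overline U. \tag{12}
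$$

In particular, no point with $\|\Phi(z;0)\|\le\delta$ lies on the boundary of $U$. The following lemma forces a run into the tube.

**Lemma 3.4.** *Let $t\ge\underline t$ and $\|\Phi(z;t)\|\le\beta t$. Then $\xi>4T$ and $q\ge8$, and every storage node has argument at most $-10\Lambda\lambda t$. If also $t\le\bar t$, then $z\in U$.*

**Proof.** By (10) and (11),

$$
z_0\ge(\lambda-\beta)t-l\eta\ge\omega t/2,
$$

and therefore $\xi-4T\ge8+50\Lambda\lambda t$.

By (3), each equation (6) holds with error at most $2\lambda t$. Hence $q\ge8+48\Lambda\lambda t$, and every gate output is at most $1+4\lambda t$. The expression $b$ inside a gate (7) or (8) thus satisfies

$$
b\le9(1+4\lambda t)-1-q\le(36-48\Lambda)\lambda t.
$$

The argument of the corresponding storage node is at most $b+2\lambda t\le-10\Lambda\lambda t$.

Since $\xi>4T$, the storage nodes also have negative arguments at $\bar y(\xi)$, where $b=-1-q$. Lemma 3.3 with parameter $0$ gives $\|y-\bar y(\xi)\|\le2\Lambda\lambda t$. For $t\le\bar t$ this is at most $1/40$. $\square$

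**Proof of Theorem 3.1.** (i) At a feasible point, $z_0=0$ and $\theta=-1/4$. Hence $\mathrm{keep}=1$ and all other control signals vanish. All gate outputs lie in $[0,1]$, so (7) gives $R^0=R^1=0$. Equation (8) becomes $o=G(o)$, whose solutions are $0$, $1/2$ and $1$. Each determines one feasible point, which is found by evaluating the remaining nodes in order.

No argument vanishes at these points. Indeed, $a_0<0$. In the clock, every expression inside $|\cdot|$ or $\operatorname{sat}$, as well as the argument of $q$, belongs to $\frac14+\frac12\mathbb Z$. Every other gate is saturated or has $b=1/2$. So exactly one function is active in each constraint.

The matrix of active gradients has determinant $\det(I-DW)$, where $D_{ii}=1$ if $a_i>0$ and $D_{ii}=0$ otherwise. For $o\in\{0,1\}$, the graph of $DW$ has no cycle and the determinant is $1$. For $o=1/2$, its only cycle is the loop through $o$. The weights on that loop have product $9$, so the determinant is $-8$.

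(ii) Every zero of $\Phi(\cdot;t)$ has $z_0=p_t(a_0)$. We fix this value of $z_0$.

Let $t\ge\underline t$. Assign values in $[0,1+\lambda t]$ to the storage nodes, compute the other nodes in order from $z_i=p_t(a_i)$, and then recompute the storage nodes. By (10), this is a continuous map of a box into itself. Brouwer's theorem gives a zero of $\Phi(\cdot;t)$. By Lemmas 3.4 and 3.3, the zero is unique and satisfies the Jacobian bound.

Let $0<t\le\bar t$, and consider the ball $\|y-\bar y(\xi)\|\le1/20$. At its center, $\|\Phi\|\le\lambda t\le\delta/2$. On its boundary, Lemma 3.3 gives $\|\Phi\|\ge2\delta-\delta/2$. Thus $\|\Phi\|$ attains its minimum over the ball at an interior point. The map $y\mapsto(\phi_1,\dots,\phi_{n-1})$ has an invertible Jacobian there, so it is locally open and the minimum is zero. By Lemma 3.3, this zero is the only one in $U$, and it satisfies the Jacobian bound.

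The two constructions agree on $[\underline t,\bar t]$. By uniqueness, the openness of $U$ and the implicit function theorem, they define an analytic path. As $t\downarrow0$ we have $z_0(t)\to0$. Then (3) and (12) give

$$
z(t)\to\big(0,\bar y(-4T-\tfrac14)\big)=z^{(\alpha)}.
$$

(iii) Let $k_0$ be the first index with $t_{k_0}\le\bar t$. By (5), $k_0\ge1$ and $t_{k_0}\ge\underline t$. Lemma 3.4 shows that $q\ge8$ at $z^0,\dots,z^{k_0}$, whereas $q=0$ at the feasible points. It also shows that $z^{k_0}\in U$ and that $\xi>4T$ there.

Join all subsequent steps into a polygon starting at $z^{k_0}$. By admissibility and (3), every point of this polygon satisfies

$$
\|\Phi(z;0)\|\le(2^n+1)\lambda\bar t\le\delta.
$$

So the polygon never meets the boundary of $U$. By (12), it satisfies $\|y-\bar y(\xi)\|\le1/40$ throughout. Moreover $\|\Phi(z^k;0)\|\le2\lambda t_k\to0$. Hence $z^k_0\to0$, and (12) gives $z^k\to z^{(\alpha)}$.

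For $r=0,\dots,T$, take the first point of the polygon at which $\xi=4T-4r$. These points occur in this order, and $\theta=4r$ at the $r$-th one. At $\bar y(\xi)$ the coordinate $\mathrm{hold}_1$ then equals $0$ for even $r$ and $1$ for odd $r$. On the polygon it is therefore alternately at most $1/40$ and at least $39/40$. A coordinate is monotone on each segment, so at least $T$ steps are needed to reach $\xi=0$.

Until then $\mathrm{keep}\le1/40$, whereas $\mathrm{keep}=1$ at all feasible points. This completes the proof. $\square$

**Remark 1.** Admissibility was used only after stage $k_0$. From then on, the damped Newton method with Armijo's rule completes every stage with $\varepsilon_k>0$. Indeed, its iterates remain in $U$, where $\Phi'(\cdot;t_k)$ is Lipschitz and has a bounded inverse. So the long run is not caused by a failure of the inner solver.

**Remark 2.** The bound $\beta<\ln l$ cannot be relaxed in Lemma 3.4. For $t\le\bar t$, both $z^{(0)}$ and $z^{(1)}$ are $(t\ln l)$-KKT points of $NLP(t)$, by (3) and Lemma 3.3. With that tolerance, a run located at either point need not move.

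## 4. A strategy that follows a regular path

We now prove an upper bound. Consider any program (2) and a number $\kappa\ge1$, and assume the following.

**(R)** There is a continuous path $z(t)$, $0<t\le1$, with $\Phi(z(t);t)=0$ and $\|\Phi'(z(t);t)^{-1}\|\le\kappa$.

Let $M\ge1$ bound the 1-norms of all $\nabla F_{ij}$, and put

$$
\rho(t)=\frac{t}{4\kappa M^2},\qquad\sigma=\frac1{32\kappa^2M^2\lceil\lambda\rceil}.
$$

The strategy below is a standard short-step continuation method [2], analyzed through a condition number in the spirit of [19].

**Algorithm 1: A path-following strategy**

*Step 0.* Set $t_0=1$ and $k=0$. Take $z^0$ with $\|z^0-z(1)\|\le\rho(1)/4$.

*Step 1.* Choose $t_{k+1}\in[(1-2\sigma)t_k,(1-\sigma)t_k]$.

*Step 2.* Compute $z^{k+1}$ within distance $\rho(t_{k+1})/12$ of the Newton point

$$
z^k-\Phi'(z^k;t_{k+1})^{-1}\Phi(z^k;t_{k+1}).
$$

Increase $k$ by one and go to Step 1.

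**Theorem 4.1.** *Under (R), the limit $z^*=\lim_{t\downarrow0}z(t)$ exists and Algorithm 1 is well defined. Each $z^k$ is an $\varepsilon_k$-KKT point of $NLP(t_k)$ with $\varepsilon_k=t_k/(16\kappa M)$, and*

$$
\|z^k-z^*\|\le(\kappa\lambda+1)e^{-\sigma k}.
$$

**Proof.** Let $\nu_{ij}$ be proportional to $\exp(-F_{ij}/t)$, with $\sum_j\nu_{ij}=1$. Then

$$
\nabla\phi_i=\sum_j\nu_{ij}\nabla F_{ij},\qquad\partial_t\phi_i=\sum_j\nu_{ij}\ln\nu_{ij}\in[-\lambda,0].
$$

Moreover, $-t\nabla^2\phi_i$ is the covariance matrix of the vectors $\nabla F_{ij}$ under these weights. Hence $\|\Phi'\|\le M$, and $\Phi'(\cdot;t)$ is Lipschitz with constant $M^2/t$. The implicit function theorem gives $\|\dot z(t)\|\le\kappa\lambda$. So $z^*$ exists and $\|z(t)-z^*\|\le\kappa\lambda t$.

We show by induction that $\|z^k-z(t_k)\|\le\rho(t_k)/4$. Write $t=t_{k+1}$. The induction hypothesis gives

$$
\|z^k-z(t)\|\le\rho(t_k)/4+2\sigma\kappa\lambda t_k\le\rho(t_k)/2\le\rho(t).
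$$

Thus $\|\Phi'(z^k;t)-\Phi'(z(t);t)\|\le1/(4\kappa)$, and $\|\Phi'(z^k;t)^{-1}\|\le4\kappa/3$. The distance from the Newton point to $z(t)$ is at most

$$
\frac{4\kappa}3\cdot\frac{M^2}{2t}\,\rho(t)^2=\frac{\rho(t)}6.
$$

Adding the error allowed in Step 2 completes the induction. It follows that $\|\Phi(z^k;t_k)\|\le M\rho(t_k)/4=\varepsilon_k$ and that $\Phi'(z^k;t_k)$ is invertible. The last claim follows from $t_k\le e^{-\sigma k}$. $\square$

The number of steps is polynomial in $\kappa M$. We now show that no algorithm can find the limit in time polynomial in the input length and $\ln\kappa$, unless $\mathrm P=\mathrm{PSPACE}$.

**LIMIT.** The input consists of a program (2) with rational data, an integer $\kappa\ge1$ in binary, and an index $j$. It is promised that (R) holds, that $z(1)$ is the only zero of $\Phi(\cdot;1)$, that $\|z(1)\|\le\kappa$, and that $z^*_j\in\{0,1\}$. Decide whether $z^*_j=1$.

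**Theorem 4.2.** *For every fixed $l\ge2$, the promise problem LIMIT is PSPACE-complete. It remains so for programs with the properties in Theorem 3.1(i).*

**Proof.** Hardness follows from Lemma 2.4 and Theorem 3.1, with $z_j=o$. To meet the promise on $\|z(1)\|$, enlarge $\kappa$ using $\|z(1)\|\le\max_a\|z^{(a)}\|+\kappa\lambda$.

For membership we first find a starting point. We use the following form of the Kantorovich theorem [13]. If $\Phi'$ is $L$-Lipschitz, $\|\Phi'(z)^{-1}\|\le B$, $\|\Phi(z)\|\le\gamma$ and $B^2L\gamma\le1/2$, then $\Phi$ has a zero within distance $2B\gamma$ of $z$.

Apply it at $t=1$ with $L=M^2$, $B=3\kappa$ and $\gamma=1/(96\kappa^2M^2)$. By uniqueness, every point satisfying the two bounds is within $\rho(1)/4$ of $z(1)$. Conversely, every point within $1/(192\kappa^2M^3)$ of $z(1)$ satisfies them with $B/2$ and $\gamma/2$. So we can find $z^0$ by searching a grid in the box $\|z\|\le\kappa+1$, using polynomially many bits for each point and each test.

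Now run Algorithm 1 until $(\kappa l+1)t_k<1/2$, and round $z^k_j$. The iterates and the inverse Jacobians are at most exponentially large. The parameters and the permitted errors are at least exponentially small. Hence polynomially many bits suffice in every iteration; the exponentials are evaluated after subtracting $\min_jF_{ij}$ in each constraint. Only the current iterate and parameter are stored, so the computation uses polynomial space. $\square$

## 5. Examples

The programs of Section 3 have a finite feasible set. The following examples show that the hardness of the limit depends neither on this feature nor on the log-exponential function.

**Example 1** (A Stackelberg problem). Introduce a free leader variable $x_i$ for each storage node $i$, and replace that node by $x_i$ in all arguments of (9). The dependency graph becomes acyclic. For every $x$, the constraints then have exactly one solution, both for $t=0$ and for $t>0$. For $l=2$, the follower solves a linear complementarity problem with a unit triangular matrix.

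Let the leader minimize the convex quadratic function $\sum_i(x_i-z_i)^2$, summed over the storage nodes. The global minimizers of the regularized problem correspond to the zeros of $\Phi(\cdot;t)$. So $z(t)$ gives an analytic path of global minimizers, and the minimizer is unique for $t\ge2^{-N}$.

After eliminating the response, the Hessian on this path is $2J^TJ$, where $J$ is the Jacobian of the residuals $x_i-z_i$. A nonzero vector in the kernel of $J$ would extend, by the linearized response, to one in the kernel of $\Phi'(z(t);t)$. Hence the Hessian is positive definite for all $t>0$.

The original problem has exactly three global minimizers. It is PSPACE-hard to decide which of them is the limit of the path.

**Example 2** (Other regularizations). Let $l=2$ and

$$
p_t(a)=\tfrac12\big(a+\sqrt{a^2+4\lambda^2t^2}\big).
$$

This function is convex and analytic, and it satisfies (10). So Lemma 2.3 and Theorem 3.1 hold for it, with the same program (9). The regularized constraints now read

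$$
F_{i1}>0,\qquad F_{i2}>0,\qquad F_{i1}F_{i2}=\lambda^2t^2,
$$

which is the smoothing used in [5].

Next, replace the objective by $-\sum_iF_{i1}F_{i2}$ and consider the Scholtes relaxation [18],

$$
F_{i1}\ge0,\qquad F_{i2}\ge0,\qquad F_{i1}F_{i2}\le\lambda^2t^2.
$$

Its global minimizers are exactly the zeros of the smoothed system. At $z(t)$, the active constraints are the $n$ product constraints. Their gradients $(F_{i1}+F_{i2})\nabla\phi_i$ are linearly independent, and their multipliers equal $1$.

Thus $z(t)$ is a path of nondegenerate strict local minimizers of the Scholtes relaxation, and it starts from the unique global minimizer at $t=1$. Determining its limit is PSPACE-hard.

**Example 3** (The type of stationarity). Add to (9) variables $u_1,u_2,u_3$ and the constraints

$$
\min\{u_1,u_2\}=0,\qquad u_3\ge-u_1-2u_2,\qquad u_3\ge-2u_1-u_2,\qquad u_3\ge-3.
$$

Take the objective $u_3+2o(u_1+u_2)-4o$. We use the stationarity notions and constraint qualification of [14]. MPVCC-MFCQ holds at every feasible point, since the active complementarity gradients are independent and increasing $u_3$ makes all three inequalities strict.

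For $0<t\le1$, consider $z(t)$ together with $u=(1,1,-3)\,t\ln2$. This point has $n+3$ active constraints with independent gradients, and both active inequalities have multiplier $1/2$. So it is a nondegenerate strict local minimizer of $NLP(t)$. These points converge to $(z^{(\alpha)},0)$.

On the feasible set we have $u_3\ge\max\{-u_1-u_2,-3\}$. It follows that $(z^{(1)},0)$ is the unique global minimizer, with value $-4$. At $(z^{(0)},0)$, stationarity forces the multipliers of $u_1$ and $u_2$ to be $-\mu_1-2\mu_2$ and $-2\mu_1-\mu_2$, where $\mu\ge0$ and $\mu_1+\mu_2=1$. Both are negative, so this point is C-stationary but not M-stationary.

Pang, Xu and Lv [14] showed that limits of this last kind can occur. Here it is PSPACE-hard to decide whether a regular path of strict local minimizers ends at such a point or at the global minimizer.

## 6. Conclusion

We have shown that the log-exponential regularization can turn a trivial MPVCC into a PSPACE-complete selection problem, even when its path is regular for every positive parameter. Under (5), no choice of updates, tolerances or admissible steps avoids an exponentially long run. In the other direction, a regular path of (2) can be followed with a number of Newton steps that is polynomial in its condition number.

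The lower bound on the number of steps does not cover methods that leave the region of small residual, for example through restarts or presolving. In particular, we do not claim it for the penalty-barrier steps of [14, Algorithm 2]. Theorem 4.2, however, applies to every algorithm that returns the limit of the regularization path.
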